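# Aspect ratio of the perceptron's version space for Gaussian patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far from spherical the version space of a perceptron is. The training set consists of $\alpha N$ Gaussian patterns in $N$ dimensions, labelled without noise by a random teacher, with $\alpha$ fixed and $N\to\infty$. The covariance matrix of the version space is obtained from the Hessian of the optimal cost function, with an error that vanishes in operator norm. The extreme axes of inertia follow. The longest has an explicit limit, which for every $\alpha$ is at most $1+\sqrt2$ times the root mean square axis. The shortest vanishes like $1/\sqrt{\ln N}$, with an explicit prefactor. The aspect ratio therefore diverges, confirming a suggestion of Buhot, Torres Moreno and Gordon, but only like $\sqrt{\ln N}$. The two axes give sharp lower bounds on the directional errors of any learning rule.

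## I. Introduction

A perceptron of weights $w\in\mathbb R^N$ assigns the class ${\rm sign}(w\cdot\xi)$ to a pattern $\xi$. Suppose that a student receives $P=\alpha N$ random patterns, classified by a teacher perceptron of uniformly random direction. The normalized weights that reproduce all these classes form the *version space*. Given the training set, the teacher is uniformly distributed in it. Its shape thus tells which features of the teacher have been learned and which have not.

Much is known about particular points of this set. At large $\alpha$, a random point has generalization error $0.625/\alpha$, and the maximal stability perceptron has error $0.5005/\alpha$ (see [1] and references therein). The bayesian value $0.442/\alpha$ [2] is reached by the barycenter [3]. Kinouchi and Caticha [4] found a cost function whose minimum performs equally well. The bayesian error was later established rigorously [5], as was its attainment by minimizing a cost [6].

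Buhot, Torres Moreno and Gordon [1] computed the distribution of stabilities of this optimal student. It has no gap, so the barycenter lies near the boundary, away from the point of maximal stability. They suggested that the version space might be highly non-spherical. The same comparison of two centers has since been made for the perceptron with negative margin [7]. However, it does not measure elongation, since the two centers of an ellipsoid coincide whatever its axes. A direct measure is given by the axes of inertia, that is, by the spectrum of the covariance matrix.

Mean field theory predicts covariances by linear response [8,9], as inverse Hessians of a Thouless–Anderson–Palmer free energy. The closest rigorous results that we know concern the Sherrington–Kirkpatrick model at high temperature. El Alaoui and Gaitonde [10] showed that the product of Hessian and covariance differs from the identity by a residual of bounded Frobenius norm. Such a bound does not locate extreme eigenvalues. Brennecke, Schertzer, Xu and Yau [11] obtained convergence in operator norm at zero field, and Du, Huang, Mohanty and Rajaraman [12] bounded the residual in operator norm in a planted model with a field. The version space has hard walls and a nonzero mean. Its Hessian has unbounded coefficients, which depend on all the patterns.

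In this paper we prove an operator norm formula for the covariance of the version space, for Gaussian patterns and every fixed $\alpha>0$, and we locate both ends of its spectrum. The result is a lower bound that confirms the suggestion of [1], and a matching upper bound that shows how far it can be pushed.

## II. Theoretical results

Let $P=\lfloor\alpha N\rfloor$. The patterns $\xi^\mu$ and the teacher $v$ are independent standard Gaussian vectors of $\mathbb R^N$. Put $x_\mu={\rm sign}(v\cdot\xi^\mu)\,\xi^\mu/\sqrt N$, and let $X$ be the matrix of rows $x_\mu$. The version space is the intersection of the cone $K=\{w:Xw\ge0\}$ with the sphere $|w|^2=N$.

Let $\mathcal C$ be the covariance matrix of the uniform measure on the version space. Let $e$ be the unit vector along its barycenter, and $\Pi$ the projector on $e^\perp$. The *axes* $a_1\le\dots\le a_{N-1}$ are the square roots of the eigenvalues of $S=\Pi\mathcal C\Pi$ on $e^\perp$. For a spherical cap they are all equal.

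With $\varphi$ and $\Phi$ the standard normal density and distribution function, define

$$G(u)=\frac{\varphi(u)}{\Phi(u)},\qquad \ell(u)=u+G(u),\qquad D(u)=G\ell=-G'. \tag{1}$$

Sampford's inequalities [13] state that, for all real $u$,

$$0<D<1,\qquad \ell\,(u+2G)>1. \tag{2}$$

Since $D'=G[1-\ell(u+2G)]$, the function $D$ decreases. The function $\ell$ increases from $0$ to $\infty$. As $u\to-\infty$, we have $\ell\sim1/|u|$ and $\ell'=1-D\sim u^{-2}$.

For $0\le Q<1$, let $\pi_Q$ be the law of density $2\Phi(u)$ with respect to $\mathcal N(0,Q/(1-Q))$, and let $\mathbb E_Q$ be its average. By symmetry $\mathbb E_Q[uG]=0$, so $\mathbb E_QD=\mathbb E_QG^2$. This is the Gaussian average of $G(u)G(-u)$, an even function whose logarithm has second derivative $D(u)+D(-u)-2<0$. Hence $\mathbb E_QD$ decreases from $2/\pi$ to $0$, and

$$q=\alpha\,\mathbb E_qD=\alpha\,\mathbb E_qG^2 \tag{3}$$

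has a unique root in $(0,1)$. In the notation of [1], $q={\cal R}^2$. As there, we put $T^2=(1-q)/q$.

Up to scale, the optimal potential of [1,4] is the convex function $V$ that is infinite on $(-\infty,0]$, vanishes at $+\infty$, and satisfies

$$V'(\ell(u))=-G(u),\qquad V''(\ell(u))=\frac{D(u)}{1-D(u)}. \tag{4}$$

The optimal student $w^*$ is the minimizer of

$$\mathcal E(w)=\tfrac12|w|^2+\sum_\mu U(x_\mu\cdot w),\qquad U(t)=V\big(t/\sqrt{1-q}\big). \tag{5}$$

Its direction minimizes the cost function of [1], with $T$ replaced by $\sqrt{(1-q)N}/|w^*|$. The proof will show that this number tends to $T$.

**Theorem 1.** *Fix $\alpha,\varepsilon,d>0$, and put*

$$\mathcal H_*=\nabla^2\mathcal E(w^*)-\frac2Nw^*w^{*\top},\qquad B_*=I-\frac1Nw^*w^{*\top}.$$

*For large $N$, with probability at least $1-N^{-d}$, the matrix $\mathcal H_*$ is positive definite and, in operator norm,*

$$\big\|\mathcal C-B_*\mathcal H_*^{-1}B_*\big\|\le N^{-1/8+\varepsilon}. \tag{6}$$

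To describe the axes, let

$$\Lambda(u)=\frac{D(u)}{(1-q)(1-D(u))},\qquad \beta=\sup_{\chi>0}\Big[\alpha\,\mathbb E_q\frac{\Lambda}{1+\chi\Lambda}-\frac1\chi\Big]. \tag{7}$$

Multiplying the bracket by $\chi$ shows that $\beta=0$ for $\alpha\le1$ and $\beta>0$ for $\alpha>1$.

**Theorem 2.** *Fix $\alpha>0$. The following limits hold in probability as $N\to\infty$. For each fixed $\varepsilon>0$ and each sequence $1\le k\le N^{1-\varepsilon}$,*

$$2\ln(N/k)\,a_k^2\to T^2. \tag{8}$$

*The mean square axis tends to $1-q$, and the longest axis satisfies*

$$a_{N-1}^2\to\frac1{1+\beta}\le(1+\sqrt2)^2(1-q). \tag{9}$$

In particular, the aspect ratio is

$$\frac{a_{N-1}}{a_1}=(1+o(1))\sqrt{\frac{2\ln N}{T^2(1+\beta)}}. \tag{10}$$

The coefficient of $\sqrt{\ln N}$ lies between $\sqrt{2q}$ and $(1+\sqrt2)\sqrt{2q}$. Thus the version space is flattened along a vanishing fraction of its axes, and is not strongly stretched along any. The proof also gives $a_k\sim\sqrt q\,\gamma_k$ in the range of (8), where $\gamma_k$ is the $k$-th smallest of the stabilities $\sqrt N\,x_\mu\cdot w^*/|w^*|$. This is the quantitative link between small stabilities and shape that was anticipated in [1].

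Theorem 2 also limits learning. Normalize the teacher to $|v|^2=N$. Let an estimate $w$ and a unit vector $\theta\perp e$ be arbitrary functions of the training set. Given that set, the mean square of $\theta\cdot(w-v)$ is at least $\theta^\top S\theta$, with equality for the barycenter. With probability tending to one, therefore, no learning rule has an error below $(1-o(1))T^2/(2\ln N)$ in any such direction. Every rule also has a direction with error at least $1/(1+\beta)-o(1)$. Both bounds are attained.

## III. Cavity results

This section proves Theorem 1 by the cavity method [8,14].

We write $A\prec B$ if, for all $\varepsilon,d>0$, the event $|A|>N^\varepsilon B$ has probability at most $N^{-d}$ for large $N$, uniformly in the pattern indices. The notation $O_\prec(B)$ has the same meaning. Vectors are measured in Euclidean norm and matrices in operator norm, while $\|\cdot\|_F$ is the Frobenius norm. We discard events whose probability decays faster than every power of $N$. Constants may depend on $\alpha$.

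A superscript $\mu$ marks a quantity computed without pattern $\mu$. All estimates hold for $P=\alpha N+O(1)$, and so apply to these quantities too. The signs of the rows of $X$ do not affect its singular values, so $\|X\|\le C$.

*The Gaussian measure on the cone.* Let $\langle\cdot\rangle$ be the standard Gaussian measure conditioned on $K$. It is the law of $v$ given $X$. Since $K$ is convex, it satisfies the Poincaré inequality ${\rm Var}f\le\langle|\nabla f|^2\rangle$. Also, a 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$ [15]. Define

$$m=\langle w\rangle,\quad y=w-m,\quad \Sigma=\langle yy^\top\rangle,\quad Q=\frac{|m|^2}N,\quad s=\frac{{\rm tr}\,\Sigma}N,\quad \zeta=\langle|y|^2y\rangle .$$

Then $\Sigma\preceq I$ and $e=m/|m|$. The radius $|w|$ is independent of the direction, with $\langle|w|^2\rangle=N$, $\langle|w|^3\rangle=(N+1)\langle|w|\rangle$ and $\langle|w|\rangle^2=N-\frac12+O(1/N)$. Hence

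$$s=1-Q,\qquad \zeta=m-2\Sigma m,\qquad \mathcal C=\Sigma-\frac{mm^\top}{2N}+O(1/N). \tag{11}$$

In particular $|\zeta|\le\sqrt N$.

The patterns cut space into at most $2^P$ cells, and the teacher falls in each with probability equal to its Gaussian measure. Except with probability $e^{-N}$, the measure of $K$ is therefore at least $e^{-(\alpha+1)N}$. We call this the *volume bound*.

Under the volume bound, $w$ lies within $t\sqrt N$ of a given affine subspace of fixed dimension $n$ with $\langle\cdot\rangle$-probability at most $(Ct)^{N-n}$. It follows that $s\ge c>0$. Now take independent replicas $y^1,\dots,y^n$. The determinant of $(y^i\cdot\Pi y^{i'}/N)$ is a product of squared distances of this kind, divided by $N^n$. Each of its negative moments is therefore bounded for large $N$.

Put $\lambda_\mu=x_\mu\cdot m$. With $\Theta$ the Heaviside function, define

$$g_\mu=\frac{\langle\delta(x_\mu\cdot w)\rangle^\mu}{\langle\Theta(x_\mu\cdot w)\rangle^\mu},\qquad j_\mu=\frac{\langle(w-m)\,\delta(x_\mu\cdot w)\rangle^\mu}{\langle\Theta(x_\mu\cdot w)\rangle^\mu}.$$

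These are integrals over a facet of $K$. The divergence theorem gives the exact relations

$$m=\sum_\mu g_\mu x_\mu,\qquad \Sigma=I+\sum_\mu x_\mu j_\mu^\top . \tag{12}$$

*Adding one pattern.* Fix a cone satisfying the volume bound, and draw $x\sim\mathcal N(0,I/N)$. Put

$$\sigma=\sqrt s,\qquad \omega=x\cdot m,\qquad u=\omega/\sigma,\qquad h=x\cdot y,\qquad b=\Sigma x.$$

We need the three functions $F(h)$ in the table. The numbers $f_0,f_1,f_2$ are the averages of $F,F',F''$ under $\mathcal N(0,s)$.

| $F$ | $f_0$ | $f_1$ | $f_2$ |
|---|---|---|---|
| $F_\Theta=\Theta(\omega+h)/\Phi(u)$ | $1$ | $G/\sigma$ | $-uG/\sigma^2$ |
| $F_+=(\omega+h)_+/\Phi(u)$ | $\sigma\ell$ | $1$ | $G/\sigma$ |
| $F_\delta=\delta(\omega+h)/\Phi(u)$ | $G/\sigma$ | $-uG/\sigma^2$ | $(u^2-1)G/\sigma^3$ |

Call a vector $r$ *diffuse* if $r\prec N^{-1/2}$ and $\theta\cdot r\prec N^{-3/4}$, uniformly over unit vectors $\theta$ chosen before $x$. Sums of two diffuse vectors are diffuse, as are their multiples by scalars $\prec1$. So are $N^{-1/2}b$ and every vector $\prec N^{-3/4}$.

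**Lemma.** *For each of the three functions, uniformly in the cone,*

$$\begin{aligned}
\langle F\rangle&=f_0+O_\prec(N^{-1/2}),\\
\langle yF\rangle&=f_1b+\frac{f_2}{2N}\zeta+\text{diffuse},\\
\langle yy^\top F\rangle&=f_0\Sigma+f_2\,bb^\top+O_\prec(N^{-1/4}).
\end{aligned} \tag{13}$$

This is a quantitative form of the near normality and near linearity of random projections [16].

*Proof.* We may assume $\sqrt N|x\cdot e|\le\ln N$, so that $|u|\le C\ln N$. Write

$$F=f_0+f_1h+\tfrac12f_2(h^2-s)+\tilde F .$$

Then $\tilde F$ is orthogonal to $1,h,h^2$ under the density $\varphi_s$ of $\mathcal N(0,s)$.

We first treat the polynomial part. Let $\kappa_3$ and $\kappa_4$ be the third and fourth cumulant tensors of $y$, with square brackets denoting contraction. For symmetric $W$, the Poincaré inequality gives ${\rm Var}(y^\top Wy)\le4\|W\|_F^2$. Moreover,

$$\begin{aligned}
{\rm tr}(W\kappa_3[\theta])&={\rm Cov}(\theta\cdot y,\ y^\top Wy),\\
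{\rm tr}(W\kappa_4[\theta,\theta'])&={\rm Cov}\big((\theta\cdot y)(\theta'\cdot y),\ y^\top Wy\big)-2\theta^\top\Sigma W\Sigma\theta'.
\end{aligned}$$

For unit vectors, therefore, $\|\kappa_3[\theta]\|_F\le2$ and $\|\kappa_4[\theta,\theta']\|_F\le6$.

We use two standard estimates [17]. The Hanson–Wright inequality gives $x^\top Wx-{\rm tr}W/N\prec\|W\|_F/N$. The bound on Gaussian matrix series gives $\kappa[x]\prec N^{-1/2}\sup_{|\theta|=1}\|\kappa[\theta]\|_F$ for any symmetric tensor $\kappa$ with three indices.

We have $\langle h\rangle=0$ and $\langle yh\rangle=b$. The first estimate gives

$$\langle h^2\rangle=x\cdot b=s+O_\prec(N^{-1/2}),\qquad \theta\cdot\langle yh^2\rangle=x^\top\kappa_3[\theta]x=\frac{\theta\cdot\zeta}N+O_\prec(N^{-1}).$$

Summing over coordinates shows that $\langle yh^2\rangle-\zeta/N$ is diffuse. The second estimate gives $\langle yy^\top h\rangle=\kappa_3[x]\prec N^{-1/2}$. Finally,

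$$\langle yy^\top h^2\rangle=(x\cdot b)\Sigma+2bb^\top+\kappa_4[x,x].$$

The mean of the last term has norm at most $6/\sqrt N$, because $|{\rm tr}\,\kappa_4[\theta,\theta]|\le6\sqrt N$. If $x'$ is an independent copy of $x$, then $\kappa_4[x,x]-\kappa_4[x',x']$ has the law of $2\kappa_4[x,x']$. This is $\prec N^{-1/2}$, by the second estimate at fixed $x$. Jensen's inequality, applied to the moments of the norm, gives $\kappa_4[x,x]\prec N^{-1/2}$. Thus the polynomial part yields (13).

It remains to bound the contribution of $\tilde F$. Condition on $x\cdot e$, and take an even number $n$ of replicas. The variables $h_i=x\cdot y^i$ are jointly Gaussian, with means $\bar h_i=(x\cdot e)(e\cdot y^i)$ and covariances $c_{ii'}=y^i\cdot\Pi y^{i'}/N$. Let $J(\bar h,c)$ be the average of $\prod_i\tilde F(h_i)$. Put $\eta=N^{-1/2+\varepsilon}$ with $\varepsilon$ small. By concentration, all entries of $\bar h$ and of $c-sI$ are at most $\eta$ in modulus, outside a set of replicas of measure $e^{-N^\varepsilon}$.

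Expand $J$ around $(0,sI)$. Each derivative with respect to $\bar h$ or $c$ acts on the Gaussian density as a derivative of order at most two in the $h_i$. At $(0,sI)$ the integral factorizes, and it vanishes unless every $h_i$ has been differentiated at least three times. All derivatives of $J$ of order less than $3n/2$ therefore vanish there.

Within distance $\eta$ of that point, the derivatives of order $3n/2$ of the density are bounded by

$$C\prod_i(1+|h_i|)^{3n}e^{C\eta h_i^2}\varphi_s(h_i).$$

The integral of each factor against $|\tilde F|$ is at most a power of $\ln N$. Indeed $\eta u^2\to0$, and $\Phi(u)\ge ce^{-u^2/2}/(1+|u|)$ for $u\le0$. Taylor's formula gives

$$|J|\le\eta^{3n/2}(\ln N)^C. \tag{14}$$

For the exceptional replicas, $|J|$ is at most $e^{C\ln^2N}(1+(\det c)^{-1/2})$ times a polynomial in the $|y^i|$. The determinant is needed only for $F_\delta$. In that case, suppose some variables are fixed, at Mahalanobis distance $t$ from their mean. Their density carries a factor $e^{-t^2/2}$, and the conditional mean of any other $h_i$ moves by at most $t\sqrt{c_{ii}}$, which gives the stated bound. By Hölder's inequality and the negative moments of $\det c$, the exceptional replicas are negligible.

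All these bounds hold uniformly when $\delta$ is replaced by a narrow probability density. Fatou's lemma then extends the following moment bounds to $\delta$ itself. Averaging over $x$ at fixed $x\cdot e$,

$$\begin{aligned}
\mathbb E\langle\tilde F\rangle^n&=\langle J\rangle, &\quad \mathbb E|\langle y\tilde F\rangle|^n&=\Big\langle J\prod_{i\le n/2}y^{2i-1}\cdot y^{2i}\Big\rangle,\\
\mathbb E(\theta\cdot\langle y\tilde F\rangle)^n&=\Big\langle J\prod_{i\le n}\theta\cdot y^i\Big\rangle, &\quad \mathbb E\,{\rm tr}\langle yy^\top\tilde F\rangle^n&=\Big\langle J\prod_{i\le n}y^i\cdot y^{i+1}\Big\rangle,
\end{aligned}$$

with $y^{n+1}=y^1$. In every $L^p$ norm, $\theta\cdot y=O(1)$ and $y^1\cdot y^2=O(\sqrt N)$. Markov's inequality with large $n$ now gives

$$\langle\tilde F\rangle\prec N^{-3/4},\quad \theta\cdot\langle y\tilde F\rangle\prec N^{-3/4},\quad \langle y\tilde F\rangle\prec N^{-1/2},\quad \langle yy^\top\tilde F\rangle\prec N^{-1/4}.\qquad\square$$

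We apply the lemma to the cone without pattern $\mu$. Given the other patterns, $x_\mu$ has density $2\langle\Theta(x\cdot w)\rangle^\mu\le2$ with respect to $\mathcal N(0,I/N)$. Every $\prec$ estimate for a Gaussian $x$ thus holds for $x_\mu$.

From now on $\sigma^2=s^\mu$, $b=\Sigma^\mu x_\mu$ and $u=u_\mu=x_\mu\cdot m^\mu/\sigma$. Since $\langle\,\cdot\,\rangle=\langle\,\cdot\,F_\Theta\rangle^\mu/\langle F_\Theta\rangle^\mu$, the table gives

$$\begin{aligned}
\lambda_\mu&=\sigma\ell+O_\prec(N^{-1/2}), &\quad m-m^\mu&=g_\mu b+O_\prec(N^{-1/2}),\\
g_\mu&=G/\sigma+O_\prec(N^{-1/2}), &\quad \Sigma-\Sigma^\mu&=-\frac D{\sigma^2}bb^\top+O_\prec(N^{-1/4}).
\end{aligned} \tag{15}$$

Up to the same normalization, $\Sigma x_\mu$ and $j_\mu$ are the cavity averages of $y(F_+-\lambda_\mu F_\Theta)$ and $y(F_\delta-g_\mu F_\Theta)$. Hence

$$\begin{aligned}
\Sigma x_\mu&=(1-D)b+\frac{uD+G}{2\sigma N}\zeta^\mu+\text{diffuse},\\
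j_\mu&=-\frac D{\sigma^2}b+\frac{uD-G}{2\sigma^3N}\zeta^\mu+\text{diffuse}.
\end{aligned} \tag{16}$$

By (15), all $\lambda_\mu\ge c/\ln N$. By (4), $V'$, $V''$ and $V'''$ are bounded by powers of $\ln N$ on $[(\ln N)^{-3},\infty)$. So is the derivative of $\ell^{-1}$. Define $\Lambda_\mu=V''(\lambda_\mu/\sqrt s)/s$. For $\nu\ne\mu$ we have $x_\nu\cdot b\prec N^{-1/2}$, and also $m^\mu\cdot b\prec1$. Equations (11) and (15) then show that one pattern has little influence on the rest:

$$\sqrt Q-\sqrt{Q^\mu},\ \ \lambda_\nu-\lambda_\nu^\mu,\ \ u_\nu-u_\nu^\mu,\ \ \Lambda_\nu-\Lambda_\nu^\mu\ \prec N^{-1/2},\qquad \zeta-\zeta^\mu\prec N^{1/4}. \tag{17}$$

They also give $\Lambda_\mu=D/(\sigma^2(1-D))+O_\prec(N^{-1/2})$.

*The overlap.* By the first line of (13), under the volume bound and for any Borel set $A$,

$$\mathbb P(u_\mu\in A\mid\text{other patterns})=(1+O(\eta))\,\pi_{Q^\mu}(A)+O(N^{-d}). \tag{18}$$

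Let $\psi$ be bounded and Lipschitz, and put $\Xi=P^{-1}\sum_\nu\psi(u_\nu)-\mathbb E_Q\psi$. The last term is Lipschitz in $\sqrt Q$ for $Q\le1-c$, so (17) gives $\Xi-\Xi^\mu\prec N^{-1/2}$. For even $n$, exchangeability gives $\mathbb E\,\Xi^n=\mathbb E[(\psi(u_\mu)-\mathbb E_Q\psi)\Xi^{n-1}]$. Replace $Q$ by $Q^\mu$ and $\Xi$ by $\Xi^\mu$, and then average over $x_\mu$ with (18). This yields

$$\mathbb E\,\Xi^n\le C\eta\,\mathbb E(|\Xi|+\eta)^{n-2}+N^{-d}.$$

By Hölder's inequality, $\Xi\prec N^{-1/4}$.

Equations (12) and (15) give $QN=\sum_\mu g_\mu\lambda_\mu=\sum_\mu D(u_\mu)+O_\prec(\sqrt N)$. Taking $\psi=D$, we get $Q-\alpha\mathbb E_QD\prec N^{-1/4}$. Since $\mathbb E_QD$ decreases in $Q$,

$$Q-q\prec N^{-1/4}. \tag{19}$$

Moreover, the empirical law of the $u_\mu$ converges to $\pi_q$ in probability.

*The covariance.* The vector $b$ cancels in the following combination of the two equations (16):

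$$j_\mu+\Lambda_\mu\Sigma x_\mu=\frac{\Lambda_\mu\lambda_\mu-g_\mu}{2sN}\,\zeta+r_\mu,\qquad r_\mu\ \text{diffuse}.$$

Here we used the identity $uD-G+D(uD+G)/(1-D)=\ell D/(1-D)-G$, and replaced $\zeta^\mu$ by $\zeta$ using (17). Put $H=I+\sum_\mu\Lambda_\mu x_\mu x_\mu^\top$, so that $H\prec1$. By (12),

$$H\Sigma=I+\frac{(Hm-2m)\zeta^\top}{2sN}+R,\qquad R=\sum_\mu x_\mu r_\mu^\top . \tag{20}$$

We have at once $\|R\|_F\le\|X\|(\sum_\mu|r_\mu|^2)^{1/2}\prec1$. To make the operator norm small, we show that $R$ hardly depends on any one pattern.

Apply (20), for the system without $\mu$, to the vector $x_\mu$. Since $\zeta^\mu\cdot x_\mu\prec1$ and $R^\mu x_\mu\prec N^{-1/2}$,

$$H^\mu b=x_\mu+O_\prec(N^{-1/2}). \tag{21}$$

By (17), $H=H^\mu+\Lambda_\mu x_\mu x_\mu^\top+O_\prec(N^{-1/2})$. Multiply this by the expression for $\Sigma$ in (15), and use (21) and $x_\mu\cdot b=\sigma^2+O_\prec(N^{-1/2})$. We obtain

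$$H\Sigma-H^\mu\Sigma^\mu=\Big[\Lambda_\mu(1-D)-\frac D{\sigma^2}\Big]x_\mu b^\top+O_\prec(N^{-1/4})\prec N^{-1/4}.$$

The rank one term of (20) also changes by $O_\prec(N^{-1/4})$, because $Hm-H^\mu m^\mu\prec1$ and $\zeta-\zeta^\mu\prec N^{1/4}$. Therefore $R-R^\mu\prec N^{-1/4}$.

The rows of $R^\mu$ are determined by the other patterns, and $r_\mu$ is diffuse. So $R^\mu r_\mu\prec N^{-3/4}\|R^\mu\|_F\prec N^{-3/4}$. As $r_\mu\prec N^{-1/2}$, it follows that $Rr_\mu\prec N^{-3/4}$. Since $RR^\top=\sum_\mu(Rr_\mu)x_\mu^\top$,

$$\|R\|^2\le\|X\|\Big(\sum_\mu|Rr_\mu|^2\Big)^{1/2}\prec N^{-1/4}. \tag{22}$$

To solve (20), put

$$\mathcal H=H-\frac{2mm^\top}N,\qquad B=I-\frac{mm^\top}N,\qquad \tilde\Sigma=\Sigma-\frac{m\zeta^\top}{2sN}.$$

From (11), $m^\top\tilde\Sigma=\frac12m^\top-\frac1{2s}\zeta^\top$. Substitution gives

$$\mathcal H\tilde\Sigma=B+R,\qquad B\tilde\Sigma=\mathcal C+O(1/N).$$

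The eigenvalues of $B$ are $1$ and $s\ge c$. Hence $\mathcal H$ has a bounded inverse, and

$$\mathcal C=B\mathcal H^{-1}B+O_\prec(N^{-1/8}),\qquad S=\Pi\mathcal H^{-1}\Pi+O_\prec(N^{-1/8}). \tag{23}$$

Since $\mathcal C\succeq0$, the eigenvalues of $\mathcal H^{-1}$ exceed $-N^{-1/9}$. Their moduli are at least $1/\|\mathcal H\|$, and $\mathcal H\prec1$. So $\mathcal H$ is positive definite.

*From the barycenter to the student.* We use a leave-one-out argument of the kind developed in [18]. Let $\tilde U$ equal $U$ on $[(\ln N)^{-2},\infty)$, and continue it to the left by its second order Taylor polynomial. Then $\tilde U''$ is positive, and it is bounded and Lipschitz with constants that are powers of $\ln N$. Let $\tilde w$ minimize the corresponding cost $\tilde{\mathcal E}$, and put $\Delta=\tilde w-m$. By strong convexity, $|w-\tilde w|\le|\nabla\tilde{\mathcal E}(w)|$ for every $w$.

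By (12), $\nabla\tilde{\mathcal E}(m)=\sum_\mu(g_\mu+\tilde U'(\lambda_\mu))x_\mu$. Each coefficient is $\prec N^{-1/4}$, by (15) and (19). Hence $\Delta\prec N^{1/4}$. The same holds for $\Delta^\mu$, and so $x_\mu\cdot\Delta^\mu\prec N^{-1/4}$.

Now evaluate the gradient at the point $m+\Delta^\mu=\tilde w^\mu+(m-m^\mu)$. It equals

$$m-m^\mu+\sum_{\nu\ne\mu}\bar\Lambda_\nu(\lambda_\nu-\lambda_\nu^\mu)x_\nu+\tilde U'(\lambda_\mu+x_\mu\cdot\Delta^\mu)\,x_\mu,$$

where each $\bar\Lambda_\nu$ is an intermediate value of $\tilde U''$. We have $\bar\Lambda_\nu-\Lambda_\nu^\mu\prec|x_\nu\cdot\Delta^\mu|+N^{-1/4}$, so these differences form a vector $\prec N^{1/4}$. By (17), the gradient is

$$H^\mu(m-m^\mu)-g_\mu x_\mu+O_\prec(N^{-1/4}).$$

This is $\prec N^{-1/4}$, by (15) and (21). Thus $\Delta-\Delta^\mu\prec N^{-1/4}$, and $x_\mu\cdot\Delta\prec N^{-1/4}$. All the $x_\mu\cdot\tilde w$ then exceed $(\ln N)^{-2}$, so $\tilde w=w^*$. We have proved

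$$w^*-m\prec N^{1/4},\qquad \max_\mu|x_\mu\cdot(w^*-m)|\prec N^{-1/4}. \tag{24}$$

With (19), this gives $|w^*|^2/N\to q$, $\mathcal H_*-\mathcal H\prec N^{-1/4}$ and $B_*-B\prec N^{-1/4}$. Theorem 1 follows from (23).

## IV. Spectral results

We now prove Theorem 2. Limits of random quantities are in probability. The mean square axis is $s+O(1/N)$, which tends to $1-q$.

*The short axes.* The density of $\pi_q$ is proportional to $\Phi(u)e^{-T^2u^2/2}$, and $1+T^2=1/q$. Fix $\rho>0$ and put $t=\sqrt{2q\rho\ln N}$. Then $p_N=\pi_q(u\le-t)$ equals $N^{-\rho+o(1)}$. Changing $t$ or $q$ by at most $N^{-1/5}$ multiplies it by $1+o(1)$.

By (18) and (19), $\mathbb P(u_\mu\le-t)\sim p_N$. For $\nu\ne\mu$, (17) and (18) give

$$\mathbb P(u_\mu\le-t,\ u_\nu\le-t)\le\mathbb P(u_\mu\le-t,\ u_\nu^\mu\le-t+N^{-1/5})+N^{-d}\sim p_N^2 .$$

By the first and second moments, the number of patterns with $u_\mu\le-t$ is $N^{1-\rho+o(1)}$ if $\rho<1$. If $\rho>1$, it is zero with probability tending to one.

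The function $\Lambda(u)$ decreases, and $\Lambda(u)\sim u^2/(1-q)$ at $-\infty$. For $k\le N^{1-\varepsilon}+2$, the $k$-th largest of the $\Lambda_\mu$ is therefore

$$\Lambda_{(k)}=(1+o(1))\frac{2\ln(N/k)}{T^2}. \tag{25}$$

The patterns with $\Lambda_\mu\le\sqrt{\ln N}$ contribute $O(\sqrt{\ln N})$ to $H$, in operator norm. The others are $o(N)$ in number. For a given set of $n\le N$ rows of $X$, the singular values lie within $\sqrt{n/N}+t$ of $1$, except with probability $2e^{-Nt^2/2}$ [19]. A union bound over small sets shows that the remaining rows have singular values $1+o(1)$.

The $k$-th largest eigenvalue $h_k$ of $H$ is thus $(1+o(1))\Lambda_{(k)}$. We apply interlacing twice, first from $H$ to $\mathcal H$ and then from $\mathcal H^{-1}$ to its compression in (23). This gives

$$h_k^{-1}-N^{-1/9}\le a_k^2\le h_{k+2}^{-1}+N^{-1/9},$$

which proves (8). Since $V''(t)\sim t^{-2}$ at $0$, it also gives $a_k\sim\sqrt q\,\gamma_k$, by (24).

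*The longest axis.* The coefficients of the Hessian depend on $X$, and this dependence could create an isolated eigenvalue. So could the negative rank one term of $\mathcal H$. We exclude both by conditioning on the minimizer, as in the Kac–Rice method [20]. A small random field reduces this to a change of variables.

Let $z\sim\mathcal N(0,N^{-4}I)$ be independent of everything else, and define $\hat w$ by $\nabla\tilde{\mathcal E}(\hat w)=z$. Then $\hat w-w^*\prec N^{-3/2}$. Put

$$\hat\lambda=X\hat w,\qquad \hat g_\mu=-\tilde U'(\hat\lambda_\mu),\qquad \hat\Lambda={\rm diag}\,\tilde U''(\hat\lambda_\mu).$$

The map $\nabla\tilde{\mathcal E}$ is a $C^1$ diffeomorphism of $\mathbb R^N$. Given $v$, the density of $(X,\hat w)$ is therefore proportional to

$$\prod_\mu\Theta(x_\mu\cdot v)\ \exp\Big(-\frac N2\|X\|_F^2-\frac{N^4}2|\hat w-X^\top\hat g|^2\Big)\det(I+X^\top\hat\Lambda X).$$

Condition on $v$, $\hat w$, $Xv$ and $\hat\lambda$. The restriction $Y$ of $X$ to $\mathcal W=\{v,\hat w\}^\perp$ then has density proportional to

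$$\exp\Big(-\frac N2\|Y\|_F^2-\frac{N^4}2|Y^\top\hat g|^2\Big)\det(I+X^\top\hat\Lambda X). \tag{26}$$

Let $Y_0$ be $Y$ followed by the projection on $\hat g^\perp$. We have $|Y^\top\hat g|\le|z|$, and $|\hat g|\ge c\sqrt N$ because $X^\top\hat g=\hat w-z$. So $Y-Y_0\prec N^{-2}$. Under the Gaussian factor of (26) alone, $Y_0$ is a $(P-1)\times(N-2)$ matrix of independent $\mathcal N(0,1/N)$ entries.

The determinant has little effect. Its logarithm has gradient $2\hat\Lambda X(I+X^\top\hat\Lambda X)^{-1}$, of Frobenius norm at most $(N\|\hat\Lambda\|)^{1/2}$. The Gaussian factor has covariance at most $I/N$. By Gaussian concentration, the density of (26) relative to that factor has second moment at most $e^{2\|\hat\Lambda\|}=e^{o(N)}$. By Cauchy–Schwarz, events of Gaussian probability $e^{-cN}$ remain negligible.

Let $\hat{\mathcal H}=I+X^\top\hat\Lambda X-2\hat w\hat w^\top/N$. By (24) it is within $O_\prec(N^{-1/4})$ of $\mathcal H$. Its Schur complement $A$ on $\hat w^\perp$ is defined by

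$$\theta^\top A\theta=\min_t\,(\theta+t\hat w)^\top\hat{\mathcal H}(\theta+t\hat w).$$

The inverse of $A$ is the compression of $\hat{\mathcal H}^{-1}$ to $\hat w^\perp$. Extending operators by zero, (23) gives

$$A^{-1}=S+O_\prec(N^{-1/8}),\qquad A\prec1. \tag{27}$$

For $\theta\in\mathcal W$ we have $\theta^\top A\theta=|\theta|^2+(Y\theta)^\top M(Y\theta)$, where, for $p\in\mathbb R^P$,

$$p^\top Mp=\min_t\Big[(p+t\hat\lambda)^\top\hat\Lambda(p+t\hat\lambda)+t^2|\hat w|^2\Big(1-\frac{2|\hat w|^2}N\Big)\Big]. \tag{28}$$

The matrix $M$ is fixed by the conditioning, and differs from $\hat\Lambda$ by rank one. When $q>1/2$ it has a negative eigenvalue. We claim that it is nevertheless nonnegative on $\hat g^\perp$.

The function $G^2(1-D)/D=G/\ell-G^2$ is bounded and continuous. By (24), the convergence of the law of the $u_\mu$, and the second inequality in (2),

$$\frac1N\sum_\mu\frac{\hat g_\mu^2}{\hat\Lambda_\mu}\to\alpha\,\mathbb E_q\Big[\frac G\ell-G^2\Big]\le\alpha\,\mathbb E_q[uG+G^2]=q.$$

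Also $\hat g\cdot\hat\lambda=\hat w\cdot(\hat w-z)=N(q+o(1))$. For $p\perp\hat g$, the Cauchy–Schwarz inequality gives

$$(p+t\hat\lambda)^\top\hat\Lambda(p+t\hat\lambda)\ge\frac{t^2(\hat g\cdot\hat\lambda)^2}{\hat g^\top\hat\Lambda^{-1}\hat g}\ge t^2N(q-o(1)).$$

The bracket in (28) is then at least $t^2N[2q(1-q)-o(1)]$, which proves the claim. The case $p=0$ bounds the coefficient of $t^2$ from below by $cN$, so $\|M\|$ is at most a power of $\ln N$.

From now on we compress $M$ to $\hat g^\perp$. It is nonnegative, and its empirical spectrum converges to the law of $\Lambda(u)$ under $\pi_q$. The compression of $A$ to $\mathcal W$ is $I+Y_0^\top MY_0+o(1)$. We show that, for Gaussian $Y_0$ and any deterministic sequence $M$ with these two properties,

$$\lambda_{\min}(Y_0^\top MY_0)\to\beta, \tag{29}$$

and that fixed deviations have exponentially small probability. By the discussion of (26), the limit then holds under the true law as well.

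For the lower bound we may assume $\beta>0$. The supremum in (7) is then attained at some $\chi$, where

$$\alpha\,\mathbb E_q\frac{\Lambda^2}{(1+\chi\Lambda)^2}=\frac1{\chi^2},\qquad \alpha\,\mathbb E_q\frac{\Lambda}{(1+\chi\Lambda)^2}=\beta.$$

Let $\mathsf h\in\mathbb R^{P-1}$ and $\mathsf g\in\mathbb R^{N-2}$ be independent standard Gaussian vectors. Gordon's inequality [21], applied to $\min_{|\theta|=1}|M^{1/2}Y_0\theta|$, states that

$$\mathbb P\big(\sqrt{N\lambda_{\min}}<t\big)\le2\,\mathbb P\big(\max_p\,[\,\mathsf h\cdot p-|p||\mathsf g|\,]\le t\big).$$

Here $p$ ranges over the image of the unit ball by $M^{1/2}$. Choose

$$p=\frac{M(I+\chi M)^{-1}\mathsf h}{|M^{1/2}(I+\chi M)^{-1}\mathsf h|}.$$

The three quadratic forms in $\mathsf h$ that appear have bounded matrices, so they concentrate at an exponential rate. By the two identities above, $(\mathsf h\cdot p-|p||\mathsf g|)/\sqrt N\to\sqrt\beta$. This is the lower bound.

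For the upper bound we use the Marchenko–Pastur theorem [22]. The empirical spectrum of $Y_0^\top MY_0$ converges to a law whose Stieltjes transform $\chi(t)$ satisfies, for ${\rm Im}\,t>0$,

$$t=\alpha\,\mathbb E_q\frac{\Lambda}{1+\chi\Lambda}-\frac1\chi.$$

For real $t$ below the support, $\chi(t)>0$ and the equation persists by continuity. Hence $t\le\beta$, so the support begins at or below $\beta$. A positive fraction of the eigenvalues thus lies below any level greater than $\beta$. In an eigenbasis of $M$, changing one row of $Y_0$ changes their number by at most two. The bounded differences inequality gives the exponential rate, and (29) is proved.

By (27) and (29), $a_{N-1}^2\ge1/(1+\beta)-o(1)$. For the converse, we must check that removing the teacher's direction from $\mathcal W$ did not hide a longer axis.

Let $\theta$ be a unit eigenvector of $S$ for $a_{N-1}^2$, chosen as a function of $X$. Given $X$, the teacher has law $\langle\cdot\rangle$, and $\theta\cdot m=0$. So $\theta\cdot v\prec1$, while $\theta\cdot\hat w\prec N^{1/4}$ by (24). Likewise $|v|^2/N\to1$, $v\cdot\hat w/N\to q$ and $|\hat w|^2/N\to q$, so the angle between $v$ and $\hat w$ stays away from $0$ and $\pi$.

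It follows that $\theta$ is within $O_\prec(N^{-1/4})$ of a unit vector $\theta'\in\mathcal W$. By (27), $A^{-1}\theta'=a_{N-1}^2\theta'+O_\prec(N^{-1/8})$. Taking the scalar product with $A\theta'$ gives

$$1=a_{N-1}^2\,\theta'^\top A\theta'+o(1)\ge a_{N-1}^2(1+\beta)-o(1).$$

This proves the limit in (9).

*A bound for all $\alpha$.* We first show that $\alpha\mathbb E_qD^2\le1/2$. Integration by parts gives $\mathbb E_q[\psi'+(G-T^2u)\psi]=0$. The choices $\psi=G^3$ and $\psi=uG^2$ yield

$$2\,\mathbb E_qG^4=-(3+T^2)\,\mathbb E_q[uG^3],\qquad \mathbb E_q[uG^3]=\mathbb E_qG^2-(2+T^2)\,\mathbb E_q[u^2G^2].$$

Since $D^2=u^2G^2+2uG^3+G^4$, we get

$$\mathbb E_qD^2=\frac{1-T^2}2\,\mathbb E_qG^2+\frac{T^2(1+T^2)}2\,\mathbb E_q[u^2G^2]. \tag{30}$$

The ratio $\mathbb E_q[u^2G^2]/\mathbb E_qG^2$ is the variance of the even density proportional to $G(u)G(-u)e^{-T^2u^2/2}$. The negative logarithm of this density has second derivative $T^2+2-D(u)-D(-u)$. Now $D$ decreases and is less than $1$, with $D(-1)<0.81$, $D(0)<0.64$ and $D(1)<0.38$. Treating $|u|\le1$ and $|u|\ge1$ separately gives $D(u)+D(-u)<3/2$.

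By the Brascamp–Lieb inequality [15], the variance is at most $1/(T^2+1/2)\le2/(1+T^2)$. Equations (3) and (30) then give $\alpha\mathbb E_qD^2\le q(1+T^2)/2=1/2$.

Take $\chi=(1+\sqrt2)(1-q)$ in (7). Then

$$(1-q)(1+\beta)\ge1-q+\alpha\,\mathbb E_q\frac D{1+\sqrt2D}-\frac1{1+\sqrt2}.$$

By (3), the weights $\alpha D\,d\pi_q$, together with a mass $1-q$ at $D=0$, form a probability measure. Jensen's inequality for this measure bounds the right side from below by

$$\frac1{1+\sqrt2\,\alpha\mathbb E_qD^2}-\frac1{1+\sqrt2}\ \ge\ 3-2\sqrt2=(1+\sqrt2)^{-2}.$$

This completes the proof of Theorem 2.

## V. Conclusion

For Gaussian patterns, a noiseless teacher and fixed $\alpha$, the optimal cost function describes more than the barycenter of the version space. Its Hessian gives the whole covariance matrix, accurately enough to resolve the extreme eigenvalues.

The version space is non-spherical, as suggested in [1], and its aspect ratio diverges like $\sqrt{\ln N}$. The divergence comes entirely from the short axes, whose lengths are set by the smallest stabilities of the bayesian student. In the limit, the longest axis never exceeds $1+\sqrt2$ times the root mean square axis. No learning rule can improve on the directional errors that these lengths impose.

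We have not tried to optimize the exponent in (6) or the constant $1+\sqrt2$. The simulations of [1] used binary patterns, which the proofs do not cover, since both the cavity lemma and the conditioning (26) rely on the Gaussian law. Whether (10) holds for binary patterns remains open.
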